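# Minimax-optimal distribution-free certificates of similarity in blurred total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hore and Barber (2026) gave a distribution-free upper confidence bound on the blurred total variation distance, based on the empirical distributions. They also proved that no informative bound exists at very small bandwidths. We show that a polynomial gap separates these results, and we close it. For every kernel, bandwidth, dimension and pair of sample sizes $n\le m$, we determine how small a distribution-free bound can be when the two unknown distributions agree and satisfy a support or moment constraint. The answer is exact up to factors depending only on the confidence level. When $m\ge n^2$, one bound is optimal at every distribution simultaneously, and this requirement cannot be weakened in general. For the Gaussian kernel on the unit ball we find sharp thresholds in every dimension. With $n=m$, the plug-in bound is informative up to channel capacity $\log n$. Ours reaches $\frac32\log n$ for arbitrary distributions and $2\log n$ for bounded densities, and both constants are optimal.

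**Keywords:** closeness testing, distribution-free inference, blurred TV distance, minimax rates, change of density.

## 1 Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be independent observations in $\mathbb R^d$, with $n\le m$. We want to certify that $P$ and $Q$ are close without assuming anything about them.

Fix a probability density $\psi$ and a bandwidth $h>0$. Write $\psi_x(y)=h^{-d}\psi((y-x)/h)$ and $Pf=\int f\,dP$. Thus $P\psi=\int\psi_x\,dP(x)$ is the density of $X+h\xi$, where $\xi\sim\psi$. The *blurred TV distance* is
$$d^h_{\rm TV}(P,Q)=\tfrac12\|P\psi-Q\psi\|_1 .$$

**Definition 1.** Fix $\alpha\in(0,1)$. A possibly randomized statistic $\hat U\ge0$ is a *distribution-free upper confidence bound* (DF-UCB) if $\mathbb P_{P,Q}\{d^h_{\rm TV}(P,Q)\le\hat U\}\ge1-\alpha$ for all $P,Q$. For a class $\mathcal C$ of distributions, set
$$\mathcal M_{n,m}(\mathcal C)=\inf_{\text{DF-UCB }\hat U}\ \sup_{P\in\mathcal C}\ \mathbb E_{P,P}\hat U .$$

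The class $\mathcal C$ says only where the certificate should be small. Validity is required at all pairs.

### 1.1 The gap between the known bounds

The main result of Hore and Barber (2026, Theorem 3.1) provides the DF-UCB
$$\hat U^{\rm plug}=d^h_{\rm TV}(\hat P_n,\hat Q_m)+\sqrt{\tfrac12\log(1/\alpha)(1/n+1/m)},$$
where $\hat P_n,\hat Q_m$ are the empirical distributions. Their Theorem 4.1 concerns the Gaussian kernel and bounded densities on the unit ball. It shows that every DF-UCB is uninformative when $h\lesssim n^{-2/d}$ in fixed dimension, or when $h\le c_0/\sqrt{\log n}$ in high dimension. Their proof takes $c_0\le1/\sqrt{96}$.

The table gives our results on the unit ball, for $n=m$ and $K=h^{-d}$.

| Bound | Order of $\mathbb E\hat U$ for fixed $d$, capped at 1 | Critical $h$, fixed $d$ | Critical $h$, $d\gg\log n$ |
|---|---|---|---|
| Plug-in | $K^{1/2}n^{-1/2}$ | $n^{-1/d}$ | $(2\log n)^{-1/2}$ |
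| Optimal, all distributions | $K^{1/4}n^{-1/2}+K^{1/2}n^{-3/4}$ | $n^{-3/(2d)}$ | $(3\log n)^{-1/2}$ |
| Optimal, bounded densities | $K^{1/4}n^{-1/2}$ | $n^{-2/d}$ | $(4\log n)^{-1/2}$ |

**Prior work.** The plug-in error was studied by Goldfeld et al. (2020), and in information theory under the names resolvability and soft covering (Han and Verdú, 1993; Cuff, 2013). The first row of the table is a statement of that kind.

The closest precedent for the other rows is closeness testing on $K$ symbols, where the separation rate is $K^{1/4}n^{-1/2}+K^{1/2}n^{-1/2}m^{-1/4}$ (Batu et al., 2013; Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). We borrow two ideas from that literature: reweighting by a pilot sample, and hiding light atoms behind heavy ones. Distribution-dependent rates for unblurred distances appear in Valiant and Valiant (2017), Balakrishnan and Wasserman (2019) and Zhang (2026) for one sample, and in Lam-Weil et al. (2019) for two. These results do not determine $\mathcal M_{n,m}$ for a general kernel, because the densities $\psi_x$ overlap and blurred TV is not a sum over separate symbols.

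Recent certificates for other targets include Liu and Gandy (2026), for kernel discrepancies, and Shi et al. (2026), for trade-off functions.

### 1.2 Our contributions

- **The two-sample minimax value for every kernel.** Our main result, Theorem 3.4, shows that $\mathcal M_{n,m}(\mathcal C)\asymp\sup_{P\in\mathcal C}\rho_{n,m}(P)$ for support and moment classes, where $\rho_{n,m}$ is defined in Section 2. The constants depend only on $\alpha$.
- **Optimality without prior information.** For $m\ge n^2$, one DF-UCB is within a constant factor of every other DF-UCB at every $P=Q$ (Theorem 3.5).
- **Sharp thresholds and rates.** For the Gaussian kernel we find the critical bandwidths in every dimension. We also obtain exact rates on manifolds, with constants free of the ambient dimension, and under moment conditions.

### 1.3 Organization of the paper

Section 2 bounds blurred TV by Hilbert space distances. Section 3 constructs the confidence bounds and proves their optimality. Section 4 treats the Gaussian kernel, and Section 5 discusses limitations. Proofs are in the appendices. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$.

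## 2 Hilbert majorants of blurred TV

### 2.1 Definition and basic properties

We pass from $L^1$ to $L^2$ by a change of density, as in Maurey (1974), after setting aside a residual.

**Definition 2.** A *majorant* is a triple $\theta=(p,a,g)$, where $p$ and $g$ are probability densities, $g>0$, and $(x,y)\mapsto a_x(y)$ is measurable. We require
$$r_\theta(x):=\|\tfrac12(\psi_x-p)-a_x\|_1\le1\ \text{ for all }x,\qquad \kappa_\theta:=\sup_x\|\phi_\theta(x)\|^2<\infty,$$
where $\phi_\theta(x)=a_x/\sqrt g\in L^2(\mathbb R^d)$. Let $\sigma_\theta(P)$ be the Hilbert–Schmidt norm of the covariance operator of $\phi_\theta(X)$ for $X\sim P$. Let $\tau_\theta(P)=(P\|\phi_\theta\|^4)^{1/2}$, so that $\tau_\theta(P)\le\kappa_\theta$.

We drop the subscript $\theta$ when it is clear, and write $\Delta_M(P)=\mathbb E\,d^h_{\rm TV}(\hat P_M,P)$.

**Proposition 2.1.**

1. Every majorant satisfies $d^h_{\rm TV}(P,Q)\le\|P\phi-Q\phi\|+Pr+Qr$ for all $P,Q$.
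2. Every majorant satisfies $\Delta_M(P)\le2Pr+\sqrt{\tau(P)/M}$.
3. For a positive density $g$ and $K\ge1$, the *truncation majorant* given by $p=g$ and $a_x=\frac12(\psi_x\mathbf 1\{\psi_x\le Kg\}-g)$ satisfies
$$r(x)\le\mathbb P\{(\psi_x/g)(x+h\xi)>K\},\qquad\kappa\le K,\qquad\sigma(P)\le\sqrt{KL}\ \text{ if }P\psi\le Lg .$$

### 2.2 The two-sample complexity

Put $N=n\sqrt m$ and define
$$R_n(\theta,P)=Pr+\sqrt{\frac{\sigma(P)}n}+\frac{1+\sqrt\kappa}n,\qquad B_{n,m}(\theta,P)=Pr+\sqrt{\frac{\tau(P)}N}+\frac{\sqrt\kappa}n,$$
$$\rho_n(P)=\inf_\theta R_n(\theta,P),\qquad \rho_{n,m}(P)=\inf_\theta\Big\{R_n(\theta,P)+\sqrt{\tau_\theta(P)/N}\Big\}.$$
The quantity $\rho_n(P)$ describes a bound tuned to $P$ in advance. The extra term in $\rho_{n,m}(P)$ is the cost of not knowing $P$. Taking $a=0$ shows that both are at most 2.

The next two results let us choose a majorant without knowing $P$. The first says that $\sigma$ can be controlled by changing $g$ alone. For a density $\gamma$, write $\theta[\gamma]=(p,a,(g+\gamma)/2)$.

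**Proposition 2.2.** For all $\theta$ and $P$,
$$\inf_\gamma\sqrt{\sigma_{\theta[\gamma]}(P)/n}\le3\big\{\rho_n(P)+Pr_\theta+\sqrt{\kappa_\theta}/n\big\}.$$

The second says that one majorant controls the remaining terms over a whole convex class.

**Proposition 2.3.** If $\mathcal C$ is convex and tight, then
$$\inf_\theta\sup_{P\in\mathcal C}B_{n,m}(\theta,P)\le8\sup_{P\in\mathcal C}\inf_\theta B_{n,m}(\theta,P).$$

## 3 Optimal DF-UCBs for blurred TV

### 3.1 A DF-UCB from a fixed majorant

Fix $\theta$ and put $k(x,x')=\langle\phi(x),\phi(x')\rangle$. We estimate $\|P\phi-Q\phi\|^2$ by the standard unbiased statistic (Chen and Qin, 2010; Gretton et al., 2012)
$$T=\frac{\sum_{i\ne j}k(X_i,X_j)}{n(n-1)}+\frac{\sum_{i\ne j}k(Y_i,Y_j)}{m(m-1)}-\frac{2\sum_{i,j}k(X_i,Y_j)}{nm}.$$
Let $D_i=(\phi(X_{2i-1})-\phi(X_{2i}))/\sqrt2$ for $i\le n/2$, and let $\hat\sigma_X^2$ be the average of $\langle D_i,D_j\rangle^2$ over $i\neq j$. With $\lambda=\sqrt{5/\alpha}$, set
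$$\hat e_X=2\hat P_nr+3\lambda\sqrt{\hat\sigma_X/n}+\lambda^2(1+21\sqrt\kappa)/n .$$
Define $\hat e_Y$ in the same way from the second sample.

**Theorem 3.1.** For any $n,m\ge4$, the statistic $\hat U^\theta=\sqrt{T_+}+\hat e_X+\hat e_Y$ is a DF-UCB, and
$$\mathbb E_{P,Q}\hat U^\theta\le\|P\phi-Q\phi\|+\frac C\alpha\{R_n(\theta,P)+R_m(\theta,Q)\}$$
for a universal constant $C$.

### 3.2 Adapting to an unknown distribution

We now use half of the second sample to choose $\gamma$, and apply Theorem 3.1 with $\theta[\gamma]$ to the remaining data.

**Theorem 3.2.** For every majorant $\theta$ there is a DF-UCB $\tilde U^\theta$ such that, for all $P$,
$$\mathbb E_{P,P}\tilde U^\theta\lesssim\min\{R_n(\theta,P),\ \rho_n(P)+B_{n,m}(\theta,P)\}.$$

### 3.3 A matching hardness result

**Theorem 3.3.** There is $c>0$, depending only on $\alpha$, such that the following hold for every $P_0$.

1. Every DF-UCB satisfies $\mathbb P_{P_0,P_0}\{\hat U\ge c\rho_n(P_0)\}\ge c$.
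2. There is a random distribution $P$ with $\mathbb EP\le2P_0$ such that every DF-UCB satisfies $\mathbb P\{\hat U\ge c\rho_{n,m}(P_0)\}\ge c$ when both samples are drawn from $P$.

Part 1 is a one-sample statement of the kind studied in local goodness-of-fit testing, and we use it as a step. Part 2 is the two-sample obstruction. Its proof extends the sample–resample argument of Hore and Barber in two ways. The resampled atoms have unequal weights, chosen by duality. They are also hidden behind other atoms that the two distributions share.

Combining these results gives our main theorem.

**Theorem 3.4.** Fix any $d$, $\psi$, $h$ and $n\le m$.

1. Every convex tight class $\mathcal C$ satisfies $\mathcal M_{n,m}(\mathcal C)\lesssim\sup_{P\in\mathcal C}\rho_{n,m}(P)$.
2. Let $V:\mathbb R^d\to[0,\infty]$ be Borel, with $\{V\le t\}$ bounded for every finite $t$ and $V(x_0)\le1/2$ for some $x_0$. Then $\mathcal C=\{P:PV\le1\}$ satisfies
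$$\mathcal M_{n,m}(\mathcal C)\asymp\sup_{P\in\mathcal C}\rho_{n,m}(P).$$

Part 2 covers polynomial and exponential moment conditions. Taking $V=\infty\cdot\mathbf 1_{S^c}$ gives the class $\mathcal P(S)$ of all distributions on a bounded Borel set $S$.

### 3.4 A bound that needs no prior information

The whole majorant can also be learned from the second sample. This is useful when that sample is cheap, as with a generative model.

**Theorem 3.5.** There is a DF-UCB $\hat U^*$, depending only on $\psi,h,\alpha$ and the data, such that for all $P$,
$$\mathbb E_{P,P}\hat U^*\lesssim\rho_n(P)+\inf_\theta\{Pr_\theta+\sqrt{\kappa_\theta/m}\}.$$
If $m\ge n^2$, then $\mathbb E_{P,P}\hat U^*\lesssim\mathbb E_{P,P}\hat U$ for every $P$ and every DF-UCB $\hat U$.

Section 4.2 shows that the order $n^2$ is necessary.

## 4 The role of dimension

In this section $\psi$ is the standard Gaussian density.

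### 4.1 Sharp thresholds in every dimension

Let $\mathbb B_d$ be the unit ball. Let $\mathcal P_d(L)$ contain the distributions with density at most $L$ relative to the uniform distribution on $\mathbb B_d$. The difficulty of the problem is governed by the Gaussian channel capacity
$$\mathsf{cap}=\frac d2\log\Big(1+\frac1{dh^2}\Big).$$

**Theorem 4.1.** Fix $L\ge1$ and $\epsilon\in(0,1)$. Let $n=m\to\infty$, and let $d,h$ vary in any way such that $\mathsf{cap}/\log n\to\nu\in(0,\infty)$.

1. Uniformly over $P\in\mathcal P_d(L)$, $\mathbb E_{P,P}\hat U^{\rm plug}$ tends to 0 if $\nu<1$ and to 1 if $\nu>1$.
2. If $\nu<3/2$, then $\mathcal M_{n,n}(\mathcal P(\mathbb B_d))\to0$. If $\nu>3/2$, it stays bounded away from 0.
3. If $\nu<2$, then $\mathcal M_{n,n}(\mathcal P_d(L))\to0$. If $\nu>2$, then $\mathbb P_{P,Q}\{\hat U\ge1-\epsilon\}\ge1-\alpha-o(1)$, uniformly over DF-UCBs and $P,Q\in\mathcal P_d(L)$.

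One sequence of DF-UCBs attains both positive results in parts 2 and 3.

The equation $\mathsf{cap}=\nu\log n$ has the solution $h=\{d(n^{2\nu/d}-1)\}^{-1/2}$. This gives the critical bandwidths in Section 1.1.

### 4.2 Exact rates and the intrinsic dimension

Let $k>0$ and $L\ge1$. Call a distribution $\mu$ with support $S$ *$(k,L)$-regular* if $t^k/L\le\mu(\mathbb B(x,t))\le Lt^k$ for all $x\in S$ and $t\in(0,1]$. Examples include the uniform distributions on $\mathbb B_d$ and on compact smooth $k$-dimensional submanifolds.

**Theorem 4.2.** Let $\mu$ be $(k,L)$-regular, let $h\le h_0(k,L)$, and put $K=h^{-k}$. With constants depending only on $k,L,\alpha$,
$$\mathcal M_{n,m}(\{P:P\le L\mu\})\asymp1\wedge\frac{K^{1/4}}{n^{1/2}},\qquad
\mathcal M_{n,m}(\mathcal P(S))\asymp1\wedge\Big(\frac{K^{1/4}}{n^{1/2}}+\frac{K^{1/2}}{n^{1/2}m^{1/4}}\Big),$$
whereas $\mathbb E_{\mu,\mu}\hat U^{\rm plug}\asymp1\wedge\sqrt{K/n}$.

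The ambient dimension does not enter. This addresses the statistical side of Hore and Barber's question about manifolds, in the case of exact support. It also shows that their threshold $n^{-2/d}$ is attained.

Now take $K=n\sqrt m$, with $n$ large and $m\le n^2$. Then $\mathcal M_{n,m}(\mathcal P(S))\asymp1$. However, the proof gives $\rho_n(P)\lesssim(m/n^2)^{1/8}$ for every $P\in\mathcal P(S)$, and Theorem 3.1 attains this value at any prescribed $P$. So the last conclusion of Theorem 3.5 fails for every procedure when $m=o(n^2)$.

### 4.3 Unbounded distributions

**Theorem 4.3.** Let $q>0$ with $q\notin\{d/2,2d\}$, let $h\le h_0(d)$, and put $K=h^{-d}$. With constants depending only on $d,q,\alpha$,
$$\mathcal M_{n,m}(\{P:\mathbb E_P\|X\|^q\le1\})\asymp1\wedge\Big\{\Big(\frac K{n^2}\Big)^{\frac14\wedge\frac q{2q+d}}+\Big(\frac K{n\sqrt m}\Big)^{\frac12\wedge\frac{2q}{3q+2d}}\Big\}.$$

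In particular, for fixed $h\le h_0(d)$ and $n=m$, a certificate of order $n^{-1/2}$ exists exactly when $q\ge2d/3$.

## 5 Discussion

Our bounds are valid at all pairs, but their optimality is proved at $P=Q$. For well-separated distributions the plug-in bound may be smaller. One can report the minimum of the two, each computed at level $1-\alpha/2$. We have not optimized the constants or their dependence on $\alpha$, and we do not claim efficient computation. Lower confidence bounds are not treated here. It remains open to determine $\mathcal M_{n,m}(\mathcal C)$ for arbitrary classes.

## Appendix A. Proofs of results from Section 2

We use the following form of the minimax theorem (Fan, 1953). Suppose a real function $F(y,x)$ is convex in $y$ on a convex set, and is continuous and affine in $x$ on a compact convex set. Then $\inf_y\sup_xF=\sup_x\inf_yF$.

The majorants form a convex set, on which $r_\theta(x)$ and $\|\phi_\theta(x)\|^2$ are convex. This follows from the joint convexity of $a^2/g$.

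Given $P$, write $u_x=\frac12(\psi_x-P\psi)$, $\bar a=a-Pa$ and $\bar\phi=\phi-P\phi$. Then
$$\|u_x\|_1\le1,\qquad P\|u-\bar a\|_1\le2Pr.\tag{1}$$

### A.1 Proof of Proposition 2.1

Part 1 follows from the triangle inequality and the Cauchy–Schwarz bound $\|f\|_1\le\|f/\sqrt g\|_2$. Part 2 is part 1 with $Q=\hat P_M$.

For part 3, put $\tilde\psi_x=\psi_x\mathbf 1\{\psi_x\le Kg\}$ and $\tilde k(x,x')=\int\tilde\psi_x\tilde\psi_{x'}/g\in[0,K]$. Then $r(x)=\frac12\int(\psi_x-\tilde\psi_x)$ and $\|\phi(x)\|^2\le(K+1)/4$. A covariance operator is unchanged by shifts and is dominated by the second moment operator. Hence, for independent $X,X'\sim P$,
$$\sigma(P)^2\le\mathbb E\tilde k(X,X')^2\le K\int(P\psi)^2/g\le KL.\qquad\square$$

### A.2 Proof of Proposition 2.2: changing the density

Let $\mathcal S$ be the set of symmetric positive semidefinite kernels $\Sigma\in L^2(P\times P)$ with $|\Sigma|\le1$ and $\|\Sigma\|_{L^2}\le1/n$. This set is convex and weakly compact. Define
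$$s_\Sigma(f)=\Big(\iint\Sigma(x,x')f(x)f(x')\,dP\,dP\Big)^{1/2},\qquad\Gamma=\Gamma_n(P)=\sup_{\Sigma\in\mathcal S}\int s_\Sigma(u_\cdot(y))\,dy .$$
Each $s_\Sigma$ is a seminorm bounded by the $L^1(P)$ norm. The proposition follows from the next lemma.

**Lemma A.1.** We have $\Gamma\le2\rho_n(P)$. For every $\theta$,
$$\inf_\gamma\sigma_{\theta[\gamma]}(P)/n\le2(\Gamma+2Pr)^2+8\kappa/n^2 .$$

*Proof.* The kernel $\bar k(x,x')=\langle\bar\phi(x),\bar\phi(x')\rangle$ has $L^2(P\times P)$ norm $\sigma(P)$. By Cauchy–Schwarz,
$$\int s_\Sigma(\bar a)\le\Big(\int s_\Sigma(\bar a)^2/g\Big)^{1/2}=\langle\Sigma,\bar k\rangle^{1/2}\le\sqrt{\sigma(P)/n}.$$
With (1), this proves the first claim.

Let $\bar k_\gamma$ be the corresponding kernel for $\theta[\gamma]$, so that $|\bar k_\gamma|\le8\kappa$. The function
$$F(\gamma,\Sigma)=\langle\Sigma,\bar k_\gamma\rangle=2\int s_\Sigma(\bar a)^2/(g+\gamma)$$
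is convex in $\gamma$, and is linear and weakly continuous in $\Sigma$. For fixed $\Sigma$, the choice $\gamma\propto s_\Sigma(\bar a)$ gives $F\le2(\int s_\Sigma(\bar a))^2\le2(\Gamma+2Pr)^2$. By the minimax theorem, the same bound holds for $\inf_\gamma\sup_\Sigma F$.

Finally, fix $\gamma$ and write $\sigma=\sigma_{\theta[\gamma]}(P)$. If $n\sigma\le8\kappa$, then $\sigma/n\le8\kappa/n^2$. Otherwise $\bar k_\gamma/(n\sigma)\in\mathcal S$, so $\sigma/n\le\sup_\Sigma F(\gamma,\Sigma)$. $\square$

Passing from $\theta$ to $\theta[\gamma]$ preserves $r$ and at most doubles $\sigma$, $\tau$ and $\kappa$. The lemma therefore also gives
$$\rho_{n,m}(P)\le1/n+2\Gamma_n(P)+5\inf_\theta B_{n,m}(\theta,P).\tag{2}$$
The same inequality holds for $\rho_n$ if the term involving $\tau$ is deleted from $B_{n,m}$.

### A.3 Proof of Proposition 2.3: convex classes

Translation is continuous in $L^1$. So for any tight class and any $\epsilon>0$ there is an *$\epsilon$-partition* $E_0,\dots,E_J$ of $\mathbb R^d$. This means that $P(E_0)\le\epsilon$ throughout the class, and that $\frac12\|\psi_x-\psi_{x'}\|_1\le\epsilon$ whenever $x,x'\in E_j$ with $j\ge1$.

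Given $\theta$ and $P$, replace $a_x$ by $P[a\mid E_j]$ on each cell with $j\geq1$ and $P(E_j)>0$, and by 0 elsewhere. Then reset $a_x=0$ wherever the new residual exceeds 1. The result is a majorant $\theta'$ that satisfies, on these cells,
$$r_{\theta'}(x)\le P[r_\theta\mid E_j]+\epsilon,\qquad\|\phi_{\theta'}(x)\|\le P[\|\phi_\theta\|\mid E_j].\tag{3}$$

Now take $\epsilon>\sup_{\mathcal C}\inf_\theta B_{n,m}$ and an $\epsilon$-partition. Restrict to majorants with $\kappa\le n^2\epsilon^2$. Let $\pi$ range over the closure of $\{(P(E_j))_{j\ge1}:P\in\mathcal C\}$, and put
$$F(\theta,\pi)=\sum_{j\ge1}\pi_j\sup_{x\in E_j}\Big\{r(x)+\frac{\|\phi(x)\|^4}{N^2\epsilon^3}\Big\}.$$
By (3), $\inf_\theta F\le3\epsilon$ whenever $\pi$ comes from a member of $\mathcal C$. This extends to the closure because the suprema are uniformly bounded.

The minimax theorem gives $\theta$ with $\sup_\pi F\le4\epsilon$. Set $a=0$ on $E_0$. Then $Pr\le5\epsilon$ and $\tau(P)\le2N\epsilon^2$ for all $P\in\mathcal C$, so $B_{n,m}(\theta,P)\le8\epsilon$. $\square$

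## Appendix B. Proofs of results from Section 3

### B.1 Proof of Theorem 3.1: validity

Let $C_P,C_Q$ be the covariance operators of $\phi$. Put $\delta=P\phi-Q\phi$ and $v=\sigma(P)/n+\sigma(Q)/m$. Then $\mathbb ET=\|\delta\|^2$, and the Hoeffding decomposition gives
$$\operatorname{Var}T=4\Big\langle\delta,\Big(\frac{C_P}n+\frac{C_Q}m\Big)\delta\Big\rangle+\frac{2\sigma(P)^2}{n(n-1)}+\frac{2\sigma(Q)^2}{m(m-1)}+\frac{4\langle C_P,C_Q\rangle}{nm}\le4v\|\delta\|^2+4v^2 .$$
By Chebyshev's inequality, $\|\delta\|^2\le T+2\lambda\sqrt v\|\delta\|+2\lambda v$ except with probability $\alpha/5$. Solving this quadratic inequality gives
$$\|\delta\|\le\sqrt{T_+}+3\lambda\sqrt v.\tag{4}$$

Apply (4) to the operators $D_i\otimes D_i$, with the second sample identically zero. Their mean is $C_P$, and the statistic is $\hat\sigma_X^2$. Since $\|D_i\|^2\le2\kappa$, their covariance has squared Hilbert–Schmidt norm at most $\mathbb E\langle D_1,D_2\rangle^4\le4\kappa^2\sigma(P)^2$. There are at least $2n/5$ of them. Hence $\sigma(P)\le\hat\sigma_X+3\lambda\sqrt{5\kappa\sigma(P)/n}$ except with probability $\alpha/5$, which implies
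$$\sqrt{\sigma(P)}\le\sqrt{\hat\sigma_X}+7\lambda\sqrt{\kappa/n}.$$

Similarly, $Pr\le\hat P_nr+\lambda\sqrt{Pr/n}$ except with probability $\alpha/5$, and then $Pr\le2\hat P_nr+\lambda^2/n$. Both estimates also hold for $Q$. A union bound over the five events and Proposition 2.1 prove validity.

For the expectation, use $\mathbb E\sqrt{T_+}\le(\mathbb ET^2)^{1/4}\le(\|\delta\|^2+2v)^{1/2}$ and $\mathbb E\sqrt{\hat\sigma_X}\le\sqrt{\sigma(P)}$. $\square$

### B.2 Proof of Theorem 3.2: adaptation

If $n<8$, return 1. Otherwise form $\ell=\lfloor m/4\rfloor$ differences $D_i$ from the first half of the second sample, and put $\hat C=\ell^{-1}\sum_iD_i\otimes D_i$. When $Q=P$,
$$\mathbb E\|\hat C-C_P\|_{\rm HS}\le(\mathbb E\|D_1\|^4/\ell)^{1/2}\le2\tau(P)/\sqrt\ell .$$
Let $M_\gamma$ be multiplication by $\sqrt{2g/(g+\gamma)}\le\sqrt2$. Then $\sigma_{\theta[\gamma]}(P)=\|M_\gamma C_PM_\gamma\|_{\rm HS}$.

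Choose $\hat\gamma$ to minimize $\|M_\gamma\hat CM_\gamma\|_{\rm HS}$ to within $1/n$. The criterion is $L^1$-continuous in $\gamma$ by dominated convergence, so the choice can be made measurably from a countable dense family. We obtain
$$\sigma_{\theta[\hat\gamma]}(P)\le\min\Big\{2\sigma_\theta(P),\ \inf_\gamma\sigma_{\theta[\gamma]}(P)+4\|\hat C-C_P\|_{\rm HS}+1/n\Big\}.$$
Let $\tilde U^\theta$ be $\hat U^{\theta[\hat\gamma]}$, computed from the unused observations. Apply Theorem 3.1 conditionally on $\hat\gamma$, followed by Jensen's inequality and Proposition 2.2. $\square$

### B.3 Proof of Theorem 3.3: hardness

Throughout, $u$, $\mathcal S$ and $\Gamma$ refer to $P_0$. We use one observation repeatedly. If a random pair of distributions is at blurred distance at least $\epsilon$ with probability $\pi$, then every DF-UCB is at least $\epsilon$ with probability at least $(1-\alpha)\pi$. This conclusion transfers to any other law of the data, at the cost of the TV distance between the two laws.

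**Step 1: the term $1/n$.** Choose a distant point $x$ with $d^h_{\rm TV}(\delta_x,P_0)\ge1/2$. Replace the first distribution by its mixture with $\delta_x$, giving $\delta_x$ weight $(1-\alpha)/(2n)$. This moves the law of the data by at most $(1-\alpha)/2$. Hence
$$\mathbb P_{P_0,P_0}\{\hat U\ge(1-\alpha)/(4n)\}\ge(1-\alpha)/2 .$$

**Step 2: the term $\Gamma$.** We truncate a Gaussian process, as in a standard proof of Grothendieck's inequality (Vershynin, 2018, Section 3.5).

Assume $\Gamma>0$. Averaging a kernel over the cells of a finite partition preserves $\mathcal S$. By martingale convergence and Fatou's lemma, some such step kernel $\Sigma$ has $\int s_\Sigma(u)\ge\Gamma/2$. Let $G=\mathsf B\zeta$ be a centered Gaussian step function with covariance $\Sigma=\mathsf B\mathsf B^*$. Here $\zeta$ is a finite standard Gaussian vector and $\mathsf B$ maps into $L^2(P_0)$. Let $\chi$ clip a real number to $[-3,3]$.

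For Lipschitz $f$, Gaussian interpolation gives
$$|\operatorname{Cov}(f(G_x),f(G_{x'}))|\le|\Sigma(x,x')|\,\|f'(G_x)\|_{L^2}\|f'(G_{x'})\|_{L^2}.$$
So the centered processes $\chi(G)$ and $G-\chi(G)$ have covariances in $\mathcal S$ and $0.003\,\mathcal S$, respectively. For $S_G=\|P_0[\chi(G)u]\|_1$, the triangle and Minkowski inequalities give
$$\mathbb ES_G\ge\sqrt{2/\pi}\,\Gamma/2-\sqrt{0.003}\,\Gamma\ge\Gamma/3,\qquad(\mathbb ES_G^2)^{1/2}\le\Gamma .$$
By the Paley–Zygmund inequality, $\mathbb P\{S_G\ge\Gamma/6\}\ge1/36$.

Let $t=(1-\alpha)/20$, let $\Pi f=f-P_0f$, and put $P'=(1+t\Pi\chi(G))P_0$. This is a probability distribution, and $d^h_{\rm TV}(P',P_0)=tS_G$. With $G'=\mathsf B\zeta'$ an independent copy, the second moment of the likelihood ratio of $\mathbb E(P')^n$ to $P_0^n$ is at most
$$\mathbb E\exp\{nt^2\langle\chi(G),\Pi\chi(G')\rangle\}.$$

The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb Ee^{F(\zeta)}\le\mathbb E\exp\{\frac\pi2\langle\nabla F(\zeta),\tilde\zeta\rangle\}$ for Lipschitz $F$ with mean zero, where $\tilde\zeta$ is an independent copy of $\zeta$. Apply it first in $\zeta$ and then in $\zeta'$. The conditional means vanish because $\chi$ is odd. This bounds the last display by $\mathbb E\exp(\tilde\zeta^\top M\tilde\zeta')$, where
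$$M=\tfrac{\pi^2}4nt^2\,\mathsf B^*J\,\Pi J'\mathsf B$$
and $J,J'$ are multiplication by $\chi'(G)$ and $\chi'(G')$.

Hölder's inequality for Schatten norms gives $\|M\|_{\rm HS}\le3nt^2\|\Sigma\|_{L^2}\le3t^2$. Given $\zeta,\zeta'$, the expectation therefore equals
$$\det(I-M^\top M)^{-1/2}\le(1-9t^4)^{-1/2}\le1+9t^4.$$
So the TV distance is at most $3t^2/2\le(1-\alpha)/72$, and
$$\mathbb P_{P_0,P_0}\{\hat U\ge t\Gamma/6\}\ge(1-\alpha)/72 .$$

**Step 3: weighted resampling.** For a positive simple function $w$, let $Z$ run over a Poisson process with intensity $P_0/w$. Define
$$R=\sum_Zw(Z)\delta_Z,\qquad S_w=\Big\|\sum_Zw(Z)u_Z\Big\|_1,\qquad A(w)=\mathbb ES_w .$$
We treat two cases together. In the *plain case*, used for part 1, set $N=\infty$, which deletes the term involving $\tau$ from $B_{n,m}$. In the *hidden case*, used for part 2, keep $N=n\sqrt m$.

For $\eta\in(0,1]$, call $w$ *$\eta$-admissible* if $w=w_1+w_2$ with $w_1,w_2\ge0$, $P_0w_1\le\eta/n^2$ and $(P_0w_2^2)^{1/2}\le\eta/N$. Since $w\le2\max(w_1,w_2)$, admissibility implies
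$$P_0\min(w,mw^2)\le6\eta/n^2,\qquad P_0w\le2\eta/n.\tag{5}$$

**Lemma B.1.** There are universal constants $C,c_0>0$ such that the following hold in both cases.

1. If $w$ is $\eta$-admissible and $A(w)\ge1/n$, then $\mathbb P\{S_w\ge A(w)/2\}\ge c_0$.
2. Some $\eta$-admissible $w$ satisfies $\inf_\theta B_{n,m}(\theta,P_0)\le CA(w)/\eta$.

*Proof.* Fix $w$ and write $A=A(w)$. Put $e(y)=\mathbb E|\sum_Zw(Z)u_Z(y)|$, so that $\int e=A$. We first prove, for almost every $y$, an inequality of the type due to Marcus and Rosiński (2001).

The characteristic function $\varphi$ of this sum has modulus $\exp(-\Psi(s))$, where $\Psi(s)=P_0[(1-\cos(swu))/w]$. If $e=0$, then $u=0$ almost surely. Otherwise, for $0\le s\le1/(2e)$,
$$1-\exp(-\Psi(s))\le1-\operatorname{Re}\varphi(s)\le se\le1/2,$$
and so $\Psi\le2(1-\operatorname{Re}\varphi)$ on this interval. We have $\int_0^\infty(1-\operatorname{Re}\varphi)s^{-2}ds=\pi e/2$, and $1-\cos z\ge z^2/3$ for $|z|\le1$. Therefore
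$$P_0\min\{wu^2/(2e),|u|\}\le3\int_0^{1/(2e)}\Psi(s)s^{-2}\,ds\le10e .$$
Set $a_x=u_x\mathbf 1\{w(x)|u_x|\le2e\}$ and $r(x)=\|u_x-a_x\|_1\le1$. We have shown that
$$P_0r\le10A,\qquad P_0[wa^2]\le20e^2.\tag{6}$$

For part 1, $P_0u=0$ gives
$$S_w\le\Big\|\sum_Zw(Z)a_Z-P_0a\Big\|_1+\sum_Zw(Z)r(Z)+P_0r.$$
By Minkowski's inequality and (6),
$$(\mathbb ES_w^2)^{1/2}\le\sqrt{20}\,A+2P_0r+(P_0[wr^2])^{1/2}.$$
Splitting at $w=1/n$ and using (5) gives $P_0[wr^2]\le10A/n+6/n^2$. So $\mathbb ES_w^2\le CA^2$, and the Paley–Zygmund inequality applies.

For part 2, let $\epsilon$ exceed $A(w)$ for every admissible $w$. Fix a positive density $g_*$. For admissible $w$, take $a$ as above, $p=P_0\psi$ and $g=(e+\epsilon g_*)/(A+\epsilon)\ge e/(2\epsilon)$. This is a majorant because $|a_x|\le2e/\min w$. By (6),
$$P_0r\le10\epsilon,\qquad P_0[w\|\phi\|^2]\le40\epsilon^2.\tag{7}$$

Take an $\epsilon$-partition for $P_0$, merging null cells into $E_0$. Let $w_1,w_2\ge0$ range over functions that are constant on cells, vanish on $E_0$, and satisfy $P_0w_1\le n^{-2}$ and $P_0w_2^2\le N^{-2}$. These pairs form a compact convex set. Put
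$$F(\theta,w_1,w_2)=P_0r+\epsilon^{-1}P_0[(w_1+w_2)\|\phi\|^2].$$
Applying (7) to the admissible weight $\frac\eta2(w_1+n^{-2}+w_2)$ gives $\inf_\theta F\le90\epsilon/\eta$. By the minimax theorem, one $\theta$ has $\sup F\le100\epsilon/\eta$.

Average this $\theta$ over cells as in (3). Taking suprema over $w_1$ and $w_2$ separately shows that $\kappa_{\theta'}/n^2$ and $\tau_{\theta'}(P_0)/N$ are at most $100\epsilon^2/\eta$. Also $P_0r_{\theta'}\le102\epsilon/\eta$. Let $\epsilon$ decrease to the supremum of $A(w)$, and choose $w$ attaining at least half of that supremum. $\square$

**Step 4: hiding the resampled atoms.** Let $t$ now denote a large constant, to be fixed below. Put $\eta=t^{-4}$, $n'=tn$ and $m'=tm$. Take $w$ from Lemma B.1(2), and write $A=A(w)$.

- In the plain case, let $H=P_0$ and suppose $A\ge1/n$.
- In the hidden case, let $H$ place mass $1/m'$ at each point of an independent Poisson process with intensity $m'P_0$. Suppose $A\ge16\rho_n(P_0)$, which implies $A\ge1/n$.

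We compare two models:
$$\text{Model 0: }\ \tilde P=\tilde Q=H+P_0;\qquad\text{Model 1: }\ \tilde P=H+R,\quad\tilde Q=H+P_0 .$$
Let $P,Q$ be the normalized measures. Observe conditionally independent Poisson processes with intensities $n'\tilde P$ and $m'\tilde Q$. If they have at least $n$ and $m$ points, apply $\hat U$ to that many points, chosen at random without replacement. Otherwise return 0. Given the measures and the counts, the chosen points are independent samples from $P$ and $Q$.

*The two models are close.* Record each Poisson atom of $H$ or $R$ as $(z,i,j)$, where $z$ is its location and $i,j$ are its contributions to the two samples. Discard records with $i=j=0$. Record each point generated by a component $P_0$ as $(z,1,0)$ or $(z,0,1)$.

In Model $b$ the records form a Poisson process with some intensity $\lambda^b_{ij}(z)P_0(dz)$, and they determine the observations. The intensities differ only when $j=0$:
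$$\lambda^1_{i0}-\lambda^0_{i0}=\frac{e^{-n'w}(n'w)^i}{w\,i!}-n'\mathbf 1\{i=1\}.$$
Let $\mathsf D=\sum_i(\sqrt{\lambda^1_{i0}}-\sqrt{\lambda^0_{i0}})^2$. The Hellinger affinity of the two processes is $\exp(-P_0\mathsf D/2)$, so their squared TV distance is at most $P_0\mathsf D$. In both cases,
$$\mathsf D\le\sum_i|\lambda^1_{i0}-\lambda^0_{i0}|\le2n'^2w.$$
In the hidden case we also have $\lambda^0_{10}\ge n'$ and $\lambda^0_{i0}\ge e^{-2}m'(n'/m')^i/i!$. Where $w\le1/m'$, this gives
$$\mathsf D\le\sum_i\frac{(\lambda^1_{i0}-\lambda^0_{i0})^2}{\lambda^0_{i0}}\le n'^3w^2+\frac{e^2}{m'w^2}\sum_{i\ge2}\frac{(n'm'w^2)^i}{i!}\le9n'^2m'w^2 .$$
By admissibility and (5), $P_0\mathsf D\le54t^3\eta=54/t$ in both cases.

*Model 1 is separated.* The total masses $|H|$ and $|R|$ have mean 1 and variance $O(1/t)$. So with probability $1-O(1/t)$, both lie in $[1/2,2]$ and there are enough observations. Put $S_H=\|\int u\,dH\|_1$. On this event,
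$$d^h_{\rm TV}(P,Q)=\Big\|\frac{\int u\,dH+\int u\,dR}{|H|+|R|}-\frac{\int u\,dH}{|H|+1}\Big\|_1\ge\frac{S_w}4-\big||R|-1\big|\,S_H .$$
In the plain case $S_H=0$. In the hidden case, (1) gives $\mathbb ES_H\le2P_0r_\theta+\sqrt{\kappa_\theta/m'}$ for every $\theta$. Since $H$ and $R$ are independent and $\operatorname{Var}|R|=P_0w\le2\eta/n$,
$$\mathbb E\big[\big||R|-1\big|\,S_H\big]\le3t^{-2}\rho_n(P_0).$$
So in both cases the subtracted term is at most $A/16$ with probability $1-O(1/t)$. By Lemma B.1(1), with probability at least $c_0-O(1/t)$ there are enough observations and $d^h_{\rm TV}(P,Q)\ge A/16$.

All implied constants here are universal. Fix $t$ large, depending only on $\alpha$. Then under Model 0,
$$\mathbb E\big[\mathbb P_{P,P}\{\hat U\ge A/16\}\big]\ge(1-\alpha)c_0/4 .$$
In the plain case $P=P_0$. In the hidden case $\mathbb EP\le\mathbb E(H+P_0)=2P_0$.

**Step 5: conclusion.** In the plain case, (2) and Lemma B.1 give $\rho_n(P_0)\lesssim\max\{1/n,\Gamma,A\}$. Part 1 follows from Step 1, 2 or 4, according to which term is largest.

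In the hidden case, the same results and $\Gamma\le2\rho_n(P_0)$ give $\rho_{n,m}(P_0)\lesssim\rho_n(P_0)+A$. If $A<16\rho_n(P_0)$, take $P=P_0$ and use part 1. Otherwise use Step 4. $\square$

### B.4 Proof of Theorem 3.4: the minimax value

For part 1, apply Theorem 3.2 to a majorant that attains the left side of Proposition 2.3 to within $1/n$.

The class in part 2 is convex and tight, so only the lower bound remains. Fix $P_0\in\mathcal C$ and a DF-UCB $\hat U$. Let $c$ and $P$ be as in Theorem 3.3(2). Put $\lambda=c/8$ and $P^\lambda=(1-\lambda)\delta_{x_0}+\lambda P$.

Replace each observation independently by $x_0$ with probability $1-\lambda$, apply $\hat U$, and divide by $\lambda$. The result is a DF-UCB, since this mixing multiplies blurred TV by exactly $\lambda$. Hence
$$\mathbb E\big[\mathbb P_{P^\lambda,P^\lambda}\{\hat U\ge\lambda c\rho_{n,m}(P_0)\}\big]\ge c .$$
Since $\mathbb E[PV]\le2$, Markov's inequality shows that $P^\lambda\notin\mathcal C$ with probability at most $4\lambda=c/2$. So some member of $\mathcal C$ has $\mathbb E\hat U\ge\lambda c^2\rho_{n,m}(P_0)/2$. $\square$

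### B.5 Proof of Theorem 3.5: learning a majorant

The following online rule accumulates a weight function, in the spirit of Duchi et al. (2011).

**Lemma B.2.** From independent $Y_0,\dots,Y_M\sim P$ one can construct, without knowing $P$, a majorant $\hat\theta$ with
$$\mathbb E\big[Pr_{\hat\theta}+\sqrt{\kappa_{\hat\theta}/M}\big]\le46\Big(\frac1M+\inf_\theta\{Pr_\theta+\sqrt{\kappa_\theta/M}\}\Big).$$

*Proof.* In this proof put $p=\psi_{Y_0}$ and $u_x=\frac12(\psi_x-p)$. Start from a fixed positive density $G_0$, and write $W_t=\int G_t$. At step $t$, let $\lambda_t(x)$ be the smallest $\lambda\ge1$ such that
$$\int\frac{u_x^2}{G_{t-1}+\lambda|u_x|}\le\frac{W_{t-1}}M .$$
It exists because the integral is continuous in $\lambda$ and at most $1/\lambda$. Equality holds if $\lambda_t(x)>1$. Define
$$a^t_x=\frac{u_xG_{t-1}}{G_{t-1}+\lambda_t(x)|u_x|},\quad\theta_t=\Big(p,a^t,\frac{G_{t-1}}{W_{t-1}}\Big),\quad b_t=|u_{Y_t}-a^t_{Y_t}|,\quad G_t=G_{t-1}+b_t .$$
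Then $\kappa_{\theta_t}\le W_{t-1}^2/M$ and $W_t-W_{t-1}=r_{\theta_t}(Y_t)\le1$.

Output $\hat\theta=\theta_t$ for a uniformly random $t\in\{1,\dots,M\}$. Since $Y_t$ is independent of $\theta_t$, the left side of the lemma is at most $2\mathbb EW_M/M$. It remains to bound $W_M$.

Write $\lambda_t=\lambda_t(Y_t)$ and $v_t=\lambda_t|u_{Y_t}|/(G_{t-1}+\lambda_t|u_{Y_t}|)\le1$. The definitions give
$$b_t=v_t|u_{Y_t}|,\qquad v_t^2/\lambda_t\le b_t/G_t,\qquad\lambda_t\le1+M(W_t-W_{t-1})/W_{t-1}.$$
Let $t_0\ge0$ be the first index with $W_{t_0}\ge W_M/8$. Then $W_{t_0}\le W_M/8+1$ and $\sum_{t>t_0}\lambda_t\le9M$.

For each $y$, let $I$ be the set of $t>t_0$ with $G_t(y)\ge G_M(y)/2$. At this $y$,
$$\sum_{t\in I}b_t\ge G_M/2-G_{t_0},\qquad\sum_{t\in I}v_t^2/\lambda_t\le2 .$$

Now fix any majorant $\theta$, with components $a$ and $g$, and put $f_t=a_{Y_t}-a_{Y_0}$. Then $\int f_t^2/g\le4\kappa_\theta$ and $\|u_{Y_t}-f_t\|_1\le r_\theta(Y_t)+r_\theta(Y_0)$. By Cauchy–Schwarz, at every $y$,
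$$G_M/2-G_{t_0}\le\sum_t|u_{Y_t}-f_t|+\Big(2\sum_{t>t_0}\lambda_tf_t^2\Big)^{1/2}.$$
Integrating, and applying Cauchy–Schwarz against $g$, gives
$$\tfrac38W_M-1\le\sum_t\{r_\theta(Y_t)+r_\theta(Y_0)\}+\sqrt{72M\kappa_\theta}.$$
Taking expectations proves the lemma. $\square$

To prove the theorem, return 1 if $n<16$. Otherwise apply the lemma with $M=\lfloor(m\wedge n^2)/2\rfloor-1$. Then apply Theorem 3.2 with $\hat\theta$ to $\lceil n/2\rceil$ of the $X_i$ and the unused $Y_j$. Halving the sample sizes changes only constants.

Since $M\le\min(N,n^2)$, we have $B_{n,m}(\hat\theta,P)\le Pr_{\hat\theta}+2\sqrt{\kappa_{\hat\theta}/M}$. If $m<n^2$, then $M\asymp m$ and the claimed bound follows. If $m\ge n^2$, then $M\asymp n^2$, so the infimum in Lemma B.2 is $\lesssim\rho_n(P)$. In that case $\mathbb E_{P,P}\hat U^*\lesssim\rho_n(P)$, and Theorem 3.3(1) gives the last claim. $\square$

## Appendix C. Proofs of results from Section 4

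### C.1 Proof of Theorem 4.1: the thresholds

Put $s=1/(dh^2)$. Let $g_*$ be the $\mathcal N(0,h^2(1+s)I_d)$ density, let $\mu$ be uniform on $\mathbb B_d$, and put $q_0=\mu\psi$. For $x\in\mathbb B_d$,
$$\iota:=\log\frac{\psi_x}{g_*}(x+h\xi)=\mathsf{cap}+\frac{ds\|x\|^2-s\|\xi\|^2+2\sqrt{ds}\langle x,\xi\rangle}{2(1+s)}.$$
Therefore
$$\mathsf{cap}-\tfrac d2(1-\|x\|^2)\le\mathbb E\iota\le\mathsf{cap},\qquad\operatorname{Var}\iota\le\frac{ds}{1+s}\le2\,\mathsf{cap}.\tag{8}$$

**Positive results.** Let $K=2\exp\{\mathsf{cap}+(\log n)^{2/3}\}=n^{\nu+o(1)}$. For any density $g\ge g_*/2$, (8) and Chebyshev's inequality show that the truncation majorant has $r=o(1)$ uniformly on $\mathbb B_d$.

If $\nu<2$, the choice $g=(g_*+P\psi)/2$ gives $\rho_n(P)=o(1)$ uniformly over $\mathcal P(\mathbb B_d)$. Now let $\theta$ be the truncation majorant with $g=(g_*+q_0)/2$. By Proposition 2.1, the following hold uniformly.

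- If $\nu<1$, then $\mathbb E_{P,P}\hat U^{\rm plug}\le2\Delta_n(P)+o(1)=o(1)$ on $\mathcal P(\mathbb B_d)$.
- If $\nu<3/2$, then $B_{n,n}(\theta,P)=o(1)$ on $\mathcal P(\mathbb B_d)$.
- If $\nu<2$, then $R_n(\theta,P)=o(1)$ on $\mathcal P_d(L)$, because $\sigma(P)\le\sqrt{2KL}$.

The bound $\tilde U^\theta$ of Theorem 3.2 thus attains the positive results in parts 2 and 3.

**Negative results.** By Stirling's formula, the density of $\mu$ is at most $3\sqrt d$ times that of $\mathcal N(0,I_d/d)$. So their KL divergence is at most $2\sqrt d$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) implies that the map $Z\mapsto\varrho Z+\sqrt{1-\varrho^2}\,\xi$ contracts KL divergence to the standard Gaussian by the factor $\varrho^2$. Taking $\varrho^2=s/(1+s)$ gives
$$\mathrm{KL}(q_0\|g_*)\le2\sqrt d\,\frac s{1+s}\le3\sqrt{\mathsf{cap}}.$$
For $X\sim P\in\mathcal P_d(L)$, it follows that
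$$\mathbb E\Big[\log\frac{q_0}{g_*}(X+h\xi)\Big]_+\le L(1+3\sqrt{\mathsf{cap}}).$$
Also $\mathbb E[\frac d2(1-\|X\|^2)]\le L$. Together with (8), these bounds give, uniformly in $P$,
$$\log\frac{\psi_X}{q_0}(X+h\xi)\ge\mathsf{cap}-O_{\mathbb P}(\sqrt{\mathsf{cap}}).$$

We now use the usual soft covering converse. Fix $0<\nu'<\nu''<\nu$ and $M=\lceil n^{\nu'}\rceil$. For $M$ draws from $P$, let $E=\bigcup_{i\le M}\{\psi_{X_i}>n^{\nu''}q_0\}$. The expected mass of $E$ under $\hat P_M\psi$ tends to 1. For $Q\in\mathcal P_d(L)$, its mass under $Q\psi$ is at most $LMn^{-\nu''}\to0$. Hence
$$\mathbb E\,d^h_{\rm TV}(\hat P_M,Q)\to1\quad\text{uniformly over }P,Q\in\mathcal P_d(L).\tag{9}$$

If $\nu>1$, take $\nu'=1$ and apply Jensen's inequality to $\hat Q_n$. This proves part 1.

If $\nu>3/2$, take $\nu'=3/2$. Proposition 2.1(2) gives $\rho_{n,n}(\mu)\ge\Delta_M(\mu)/2\to1/2$, and Theorem 3.4 proves part 2.

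If $\nu>2$, take $\nu'>2$. Lemma D.1 of Hore and Barber (2026) states that every DF-UCB satisfies
$$\mathbb P_{P,Q}\{\hat U\ge1-\epsilon\}\ge1-\alpha-\mathbb P\{d^h_{\rm TV}(\hat P_M,Q)<1-\epsilon\}-\frac{n(n-1)}{2M}.$$
Together with (9), this proves part 3. $\square$

### C.2 Proof of Theorem 4.2: regular supports

Constants here may depend on $k$ and $L$. For $t\le1$, comparing the masses of balls gives two facts. A maximal $t$-separated subset of $S$ has $\asymp t^{-k}$ points. At most $L^2(6t'/t)^k$ of them lie within distance $t'\ge t$ of a given point of $S$.

**Upper bounds.** For $z\in S$, let $T_z=\{(x-z)/h:x\in S,\ \|x-z\|\le h\}$. Gaussian concentration and Dudley's entropy bound give
$$\int\sup_{x\in S\cap\mathbb B(z,h)}\psi_x\le\mathbb E\exp\sup_{v\in T_z}\langle\xi,v\rangle\le\exp\Big\{\tfrac12+C\int_0^1\sqrt{\log(L^2(6/t)^k)}\,dt\Big\}\lesssim1 .$$
Summing over an $h$-net shows that $\int\sup_{x\in S}\psi_x\lesssim K$. Normalize this envelope to a density $g_S$.

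For any density $g\ge g_S/2$, truncation at a suitable level of order $K$ has $r=0$ on $S$. Taking $g=(g_S+P\psi)/2$ gives, for all $P\in\mathcal P(S)$,
$$\rho_n(P)\lesssim1\wedge K^{1/4}n^{-1/2},\qquad\rho_{n,m}(P)\lesssim1\wedge\big(K^{1/4}n^{-1/2}+\sqrt{K/N}\big),\qquad\Delta_n(P)\lesssim\sqrt{K/n}.$$
For the class $\{P\le L\mu\}$, use Theorem 3.2 with the single choice $g=(g_S+\mu\psi)/2$, and cap the bound at 1.

**Lower bounds.** Let $z_1,\dots,z_J$ be a maximal $\Lambda h$-separated subset of $S$, with $\Lambda\ge4$. Let $V_j$ be its Voronoi cells, and let $E_j=\mathbb B(z_j,h)$. For $x\in E_j$,
$$\mathbb P\{x+h\xi\notin V_j\}\le\sum_{l\ge0}L^2(12\cdot2^l)^k\exp\{-(2^{l-1}\Lambda-1)^2/2\}.$$
Fix $\Lambda=\Lambda(k,L)$ so that this is at most $1/4$.

Discard the indices, at most three, for which $\int_{V_j}\mu\psi>1/4$. For $h\le h_0$, of order $K$ indices remain. For each of them, $\mu(E_j)\asymp1/K$ and $\int_{V_j}u_x\ge1/4$ for $x\in E_j$, where $u$ refers to $\mu$.

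The kernel $\Sigma=\lambda\sum_j\mathbf 1_{E_j}\otimes\mathbf 1_{E_j}$ belongs to $\mathcal S$ for some $\lambda\asymp1\wedge(\sqrt K/n)$. Using $s_\Sigma(u)\ge\sqrt\lambda\,\mu[\mathbf 1_{E_j}u]$ on $V_j$ gives $\Gamma_n(\mu)\gtrsim\sqrt\lambda$.

Next let $M_j$ count how many of $M$ draws from $\mu$ fall in $E_j$. The Marcinkiewicz–Zygmund inequality gives
$$\Delta_M(\mu)\ge\frac1M\sum_j\mathbb E\Big|\sum_{i\le M}\int_{V_j}u_{X_i}\Big|\gtrsim\frac1M\sum_j\mathbb E\sqrt{M_j}\gtrsim1\wedge\sqrt{K/M}.$$
The last step uses $\mathbb E\sqrt{M_j}\ge(\mathbb EM_j)^{3/2}/(\mathbb EM_j^2)^{1/2}$.

Lemma A.1, and Proposition 2.1(2) with $M=\lceil N\rceil$, now yield
$$\rho_n(\mu)\gtrsim1\wedge K^{1/4}n^{-1/2},\qquad\rho_{n,m}(\mu)\gtrsim1\wedge\big(K^{1/4}n^{-1/2}+\sqrt{K/N}\big).\tag{10}$$
The derivation of (10) holds for all real $n,m>0$.

Theorems 3.3 and 3.4 give the two minimax rates. The plug-in rate follows from $\Delta_n(\mu)\le\mathbb E_{\mu,\mu}\,d^h_{\rm TV}(\hat P_n,\hat Q_m)\le\Delta_n(\mu)+\Delta_m(\mu)$. $\square$

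### C.3 Proof of Theorem 4.3: moment classes

By Theorem 3.4, it suffices to evaluate $\sup_P\rho_{n,m}(P)$ over the class. Constants here may depend on $d$ and $q$. For $l\ge0$, put
$$\lambda_l=2^{-lq},\qquad K_l=2^{ld}K,\qquad e_l=\lambda_l^{1/2}K_l^{1/4}n^{-1/2}+\lambda_l^{1/4}K_l^{1/2}N^{-1/2}.$$

**Lower bound.** If $P\ge\lambda\mu$, then every majorant satisfies $Pr\ge\lambda\,\mu r$, $\sigma(P)\ge\lambda\sigma(\mu)$ and $\tau(P)\ge\sqrt\lambda\,\tau(\mu)$. Hence $\rho_{n,m}(P)\ge\lambda\rho_{\lambda n,\lambda m}(\mu)$.

Take $\mu$ uniform on $2^l\mathbb B_d$ and $P=(1-\lambda_l)\delta_0+\lambda_l\mu$, which belongs to the class. After rescaling, (10) gives $\rho_{n,m}(P)\gtrsim\lambda_l\wedge e_l$.

**Upper bound.** Fix $P$ in the class. Let $A_0=\mathbb B_d$ and $A_l=2^l\mathbb B_d\setminus2^{l-1}\mathbb B_d$, so that $P(A_l)\lesssim\lambda_l$. Let $P_l$ be $P$ conditioned on $A_l$, or any distribution on $A_l$ if $P(A_l)=0$. As in Section C.2, there is a positive density $g_l\ge P_l\psi/2$ with $\psi_x\lesssim K_lg_l$ for $x\in A_l$.

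The set $I=\{l:e_l\le\lambda_l\}$ is finite. Suppose it is nonempty, and put
$$E=\sum_{l\in I}e_l,\qquad p=g=\sum_{l\in I}\frac{e_l}Eg_l,\qquad a_x=\tfrac12\Big(\psi_x\mathbf 1\Big\{x\in\bigcup_{l\in I}A_l\Big\}-g\Big).$$
Apply the calculation of Section A.1 to each shell and use the triangle inequality. This gives
$$Pr\lesssim\sum_{l\notin I}\lambda_l,\quad\sigma(P)\lesssim\sum_{l\in I}\frac{E\lambda_l\sqrt{K_l}}{e_l},\quad\tau(P)\lesssim1+\sum_{l\in I}\frac{E\sqrt{\lambda_l}K_l}{e_l},\quad\kappa\lesssim\max_{l\in I}\frac{EK_l}{e_l}.$$
For $l\in I$, the inequality $e_l\le\lambda_l$ implies $\sqrt{K_l}/n\le e_l$. So $\sigma(P)/n$, $\tau(P)/N$ and $\kappa/n^2$ are all $\lesssim E^2+1/N$. Since $\lambda_0\wedge e_0\ge n^{-1/2}$, we obtain
$$\rho_{n,m}(P)\lesssim\sum_l(\lambda_l\wedge e_l).$$
This also holds when $I$ is empty, because $\rho_{n,m}\le2$.

Finally, treat the two terms of $e_l$ separately. They are geometric in $l$, with ratios $2^{d/4-q/2}$ and $2^{d/2-q/4}$, and neither ratio equals 1. So $\sum_l(\lambda_l\wedge e_l)\asymp\max_l(\lambda_l\wedge e_l)$, which matches the lower bound. For each term, the maximum is attained up to constants at $l=0$ or where that term crosses $\lambda_l$. Evaluating it gives the stated exponents. $\square$
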